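\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\info}{\mathrm{info}}
\newcommand{\luck}{\mathrm{luck}}
\DeclareMathOperator*{\Av}{Av}

\title{An Elementary Proof of the Security of BB84\\ with Ideal Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Biham, Boyer, Boykin, Mor and Roychowdhury: with ideal qubit devices and an authenticated classical channel, BB84 is secure against all joint attacks, for every fixed linear code that meets their distance condition. We obtain their bound with the same constants, and also a bound with twice their exponent. The proof works directly with the probabilities of the prepare-and-measure protocol. Its main tools are Parseval's identity and the triangle inequality.
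\end{abstract}

\section{Introduction}

In the BB84 protocol~\cite{BB84}, Alice sends Bob random bits encoded in randomly chosen conjugate bases. They compare some of the bits and, if few of these disagree, take parities of the others as their key. In a \emph{joint attack} the eavesdropper, Eve, lets all the qubits interact with one probe, and measures the probe after hearing the public discussion.

Security against joint attacks was proved by Mayers~\cite{Mayers} and by Biham, Boyer, Boykin, Mor and Roychowdhury~\cite{BBBMR}. Lo and Chau~\cite{LC} proved it for a protocol that uses quantum computers. The theorem of~\cite{BBBMR} is explicit for every block length, and it allows the parities to be fixed and known to Eve beforehand. Its proof symmetrizes the attack, purifies Eve's conditional states, and estimates a trace norm for each key bit. Boyer, Liss and Mor~\cite{BLM} built on that proof to obtain composable security and an 11\% error threshold.

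The known short proofs follow two routes. Shor and Preskill~\cite{SP} analyze entanglement purification with quantum codes, and then transform that protocol into BB84. Koashi~\cite{Koashi} dispenses with the quantum codes. He still passes to an entangled source, inserts a virtual correction of phase errors, shows that it leaves the key unchanged, and bounds Eve's information by a von Neumann entropy. The second route bounds a quantum min-entropy in an entanglement-based protocol, by an uncertainty relation~\cite{TR,TL} or by quantum sampling~\cite{BF}, and then invokes the privacy amplification theorem~\cite{RK}. That theorem needs a random hash function, so it does not cover fixed parities.

The proof given here has no auxiliary protocol and no modified attack, and it uses no theorem of quantum information theory. We write Eve's unnormalized state as a Fourier polynomial in Alice's bits and cut it into two parts.
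\begin{itemize}
\item The squared norm of the high-degree part, on runs that pass the test, \emph{equals} the probability that the test passes while the information bits contain many errors.
\item The low-degree part, taken alone, gives all keys the same weight, whatever Eve observes.
\end{itemize}
The triangle inequality then shows that the true probabilities of the keys are nearly equal, and the rest is classical.

The ingredients have earlier sources. The Fourier expansion of Eve's states, and its link with errors in the conjugate bases, are in~\cite[Sects.~4.2--4.3]{BBBMR} for symmetrized attacks. Expansion in Pauli operators is standard in quantum error correction, and the exchange of bit and phase errors is central to~\cite{SP}. The harmlessness of low-weight components goes back to Yao~\cite{Yao} and Mayers~\cite{Mayers}, and discarding the other components is also the idea of~\cite{BF}. Lemma~\ref{lem:low} is the character sum behind the seedless extractors of~\cite{ABKK,BR}, with a syndrome carried along. It rests on the same doubling of degree as the polynomial method~\cite{BBCMW}. Bounds almost linear in a failure probability, which is what doubles the exponent, appear in~\cite{LC,Koashi}.

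Our contribution is a way of joining these ideas that removes the reductions between them. We make the cut in the coefficients of the given attack, and we compare square roots of probabilities after Eve has measured. In particular, symmetrization serves in~\cite{BBBMR} to keep the information bits uniform given the test results, and to make the Fourier coefficients orthogonal. We need neither property: we never normalize Eve's states, and Parseval's identity holds for arbitrary coefficients.

The assumptions are those of~\cite{BBBMR}. Alice prepares exact BB84 qubits, Bob measures exactly, and Eve can neither enter their laboratories nor alter their classical messages.

Section~\ref{sec:setup} describes the setting. Section~\ref{sec:attack} expands the attack, Section~\ref{sec:info} bounds information by disturbance, and Section~\ref{sec:complete} concludes the proof and discusses codes. The two appendices, which the main theorem does not use, treat a Bob without quantum memory and the trace-distance criterion.

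\section{The Protocol, the Attack, and the Main Result}\label{sec:setup}

For a binary string $x$, let $|x|$ be its Hamming weight. The BB84 states are $\ket{x}_0=\ket{x}$ and $\ket{x}_1=(\ket0+(-1)^x\ket1)/\sqrt2$, for $x\in\{0,1\}$. For strings we put $\ket{i}_b=\bigotimes_k\ket{i_k}_{b_k}$. Entropies are Shannon entropies in bits, and $H_2$ is the binary entropy function.

\subsection{The used-bits protocol}

The public parameters are integers $n,m\ge1$ and $r\ge0$, an allowed error rate $p_a\ge0$, and strings $v_1,\dots,v_{r+m}\in\{0,1\}^n$. The first $r$ strings serve for error correction and the last $m$ for privacy amplification.
\begin{enumerate}
\item Alice draws $b,i\in\{0,1\}^{2n}$ uniformly and independently, and sends $\ket{i}_b$.
\item When Bob has the qubits, she announces $b$. He measures in these bases and obtains $j$. The error string is $c=i\oplus j$.
\item Alice announces an independent, uniformly random $s\in\{0,1\}^{2n}$ of weight $n$. For a $2n$-bit string $x$, the \emph{information} part $x_I$ and the \emph{test} part $x_T$ are its restrictions to the ones and to the zeros of $s$. The strings $i_T$ and $j_T$ are announced. The test \emph{passes} if $|c_T|\le np_a$; otherwise the protocol aborts.
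\item Alice announces the syndrome $\xi=(v_q\cdot i_I)_{q\le r}$. Her key is $a=(v_q\cdot i_I)_{q>r}$. Bob computes his key from a string nearest to $j_I$ among those with syndrome $\xi$.
\end{enumerate}
We regard $\xi$ and $a$ as defined by these formulas even when the test fails.

The parities that involve the key form the set
\[
K=\Big\{\bigoplus_q\alpha_qv_q:\ \alpha\in\{0,1\}^{r+m},\ \alpha_q=1\text{ for some }q>r\Big\}.
\]
Put $\hat v=\min_{u\in K}|u|$. This is the least Hamming distance from a string $v_q$ with $q>r$ to the span of the other $r+m-1$ strings, which is how $\hat v$ is defined in~\cite{BBBMR}.

\subsection{Eavesdropping}

Eve applies a unitary $U$ to a probe in the state $\ket0_E$ and the $2n$ qubits, and forwards the qubits to Bob. After learning the public data $y=(b,s,i_T,j_T,\xi)$, she measures the probe with a POVM $\{\mathcal E^y_e\}_e$. Thus $\mathcal E^y_e\ge0$ and $\sum_e\mathcal E^y_e=1$. The probe is arbitrary, and both $U$ and the POVMs may depend on the strings $v_q$.

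Call $\omega=(b,s,i,c)$ a \emph{run}. A run determines $y$ and $a$, and $y$ determines whether the test passes. Eve's unnormalized state in the run $\omega$ is
\[
\ket{F_\omega}={}_b\bra{i\oplus c}\,U\,\ket0_E\ket{i}_b .
\]
Let $\kappa=2^{-4n}\binom{2n}{n}^{-1}$ be the probability of each choice of $(b,s,i)$. Born's rule gives
\begin{equation}\label{eq:born}
P(\omega,e)=\kappa\,\bra{F_\omega}\mathcal E^y_e\ket{F_\omega},
\qquad P(\omega)=\kappa\,\|F_\omega\|^2 .
\end{equation}

\subsection{The security criterion and the main result}

Let $\mathbf A$ be Alice's key and $\mathbf E$ Eve's outcome. As in~\cite{BBBMR}, put $\mathbf I_{Eve}=I(\mathbf A;\mathbf E\mid y)$, a function of $y$. Let $\mathbf I'_{Eve}$ equal $\mathbf I_{Eve}$ if the test passes and $0$ otherwise, and write $\langle\mathbf I'_{Eve}\rangle$ for its mean. The criterion of~\cite{BBBMR} asks that $\mathbf I'_{Eve}$ be exponentially small, except with exponentially small probability.

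We bound the entropy missing from the key, the quantity used by Mayers~\cite{Mayers}:
\[
\Delta=\sum_{y:\,\pass}\ \sum_e P(y,e)\,\big[m-H(\mathbf A\mid y,e)\big].
\]
Since $I(\mathbf A;\mathbf E\mid y)=H(\mathbf A\mid y)-H(\mathbf A\mid\mathbf E,y)$ and $H(\mathbf A\mid y)\le m$, we have
\begin{equation}\label{eq:compare}
\langle\mathbf I'_{Eve}\rangle\le\Delta\le m .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that $\Delta\le4m\exp(-n\epsilon^2/2)$ for every attack, provided that $\epsilon>0$ and $p_a+\epsilon\le\hat v/2n$. The criterion follows with the constants of~\cite{BBBMR}.

\section{Eve's Attack as a Polynomial}\label{sec:attack}

\subsection{The coefficients}

Up to signs and relabelling, the same coefficients describe the attack in all the bases.

\begin{lemma}\label{lem:expand}
There are probe vectors $\ket{E^b_{c,z}}$, indexed by $b,c,z\in\{0,1\}^{2n}$, such that
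\begin{equation}\label{eq:fourier}
\ket{F_\omega}=\sum_z(-1)^{z\cdot i}\ket{E^b_{c,z}}
\end{equation}
for every run, and
\begin{equation}\label{eq:swap}
\ket{E^{b\oplus s}_{c',z'}}=\pm\ket{E^b_{c,z}},
\end{equation}
where $c',z'$ are obtained from $c,z$ by exchanging $c_I$ with $z_I$.
\end{lemma}

\begin{proof}
Define operators on the qubits by $W^b_{c,z}\ket{i}_b=(-1)^{z\cdot i}\ket{i\oplus c}_b$. In terms of the Pauli matrices $X$ and $Z$, the $k$th tensor factor of $W^b_{c,z}$ is $X^{c_k}Z^{z_k}$ if $b_k=0$, and $Z^{c_k}X^{z_k}$ if $b_k=1$. The matrices $1,X,Z,XZ$ are a basis of the $2\times2$ matrices, and $ZX=-XZ$. Hence for each $b$ the $W^b_{c,z}$ are a basis of the operators on the qubits, and $W^{b\oplus s}_{c',z'}=\pm W^b_{c,z}$.

For each $b$ there are therefore unique probe vectors such that
\[
U\ket0_E\ket\psi=\sum_{c,z}\ket{E^b_{c,z}}\otimes W^b_{c,z}\ket\psi
\qquad\text{for all }\ket\psi .
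\]
Taking $\ket\psi=\ket{i}_b$ gives \eqref{eq:fourier}, and uniqueness gives \eqref{eq:swap}.
\end{proof}

\subsection{Cutting the polynomial}

For a set $G\subseteq\{0,1\}^n$, write $\ket{F_\omega}=\ket{L_\omega}+\ket{R_\omega}$, where $L_\omega$ consists of the terms of \eqref{eq:fourier} with $z_I\in G$, and $R_\omega$ of the remaining terms. In the main theorem $G$ is a Hamming ball, so that $L_\omega$ is the part of low degree in the information bits. Define the \emph{disturbance}
\[
\eta(G)=P[\pass\text{ and }c_I\notin G].
\]

\begin{lemma}\label{lem:high}
$\displaystyle\kappa\sum_{\omega:\,\pass}\|R_\omega\|^2=\eta(G)$.
\end{lemma}

\begin{proof}
Write $\Av$ for a uniform average. Since $\Av_i(-1)^{(z\oplus w)\cdot i}=0$ for $z\ne w$, any vectors $f_z$ satisfy Parseval's identity
\[
\Av_i\Big\|\sum_z(-1)^{z\cdot i}f_z\Big\|^2=\sum_z\|f_z\|^2 .
\]
Apply it to $R_\omega$ and to $F_\omega$ with $b,s,c$ fixed; these three strings decide both whether the test passes and whether $c_I\in G$. With \eqref{eq:born} we get
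\[
\kappa\sum_{\omega:\,\pass}\|R_\omega\|^2
=\Av_{b,s}\sum_{\substack{c,z:\ |c_T|\le np_a\\ z_I\notin G}}\|E^b_{c,z}\|^2,
\qquad
\eta(G)=\Av_{b,s}\sum_{\substack{c,z:\ |c_T|\le np_a\\ c_I\notin G}}\|E^b_{c,z}\|^2 .
\]
For each $s$, the bijection $(b,c,z)\mapsto(b\oplus s,c',z')$ has $c'_T=c_T$ and $c'_I=z_I$. By \eqref{eq:swap} it turns the first expression into the second.
\end{proof}

\section{Information vs.\ Disturbance}\label{sec:info}

Call $G$ \emph{safe} if $g\oplus g'\notin K$ for all $g,g'\in G$. Let $\Omega(y,a)$ be the set of runs with public data $y$ and key $a$.

\subsection{The low-degree part does not depend on the key}

\begin{lemma}\label{lem:low}
If $G$ is safe, then for each $y$ the operator
\[
\sigma_y=\kappa\sum_{\omega\in\Omega(y,a)}\ket{L_\omega}\bra{L_\omega}
\]
is the same for all $a\in\{0,1\}^m$.
\end{lemma}

\begin{proof}
The data $y$ fix $b,s,i_T,c_T$. Within $\Omega(y,a)$ the string $c_I$ is free, and $i_I$ ranges over the solutions $x$ of the equations $v_q\cdot x=t_q$, where $t=(\xi,a)$. Expand $\sigma_y$ in the terms $\ket{E^b_{c,z}}\bra{E^b_{c,w}}$ with $z_I,w_I\in G$, and put $u=z_I\oplus w_I$. The key enters the coefficient of such a term only through the factor
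\begin{align*}
\sum_{\text{solutions }x}(-1)^{u\cdot x}
&=\sum_{x\in\{0,1\}^n}(-1)^{u\cdot x}\prod_{q=1}^{r+m}\frac{1+(-1)^{t_q+v_q\cdot x}}2\\
&=2^{n-r-m}\sum_{\alpha:\ \bigoplus_q\alpha_qv_q=u}(-1)^{\alpha\cdot t}.
\end{align*}
Since $u\notin K$, every $\alpha$ in the last sum has $\alpha_q=0$ for all $q>r$. So $\alpha\cdot t$ does not involve $a$.
\end{proof}

\subsection{The bound on Eve's information}

We need one classical inequality, a weak form of the logarithmic Sobolev inequality on the cube~\cite{Gross}.

\begin{lemma}\label{lem:entropy}
For every probability distribution $\pi$ on $\{0,1\}^m$ and every real $\lambda$,
\[
m-H(\pi)\le4m\sum_a\big(\sqrt{\pi(a)}-\lambda\big)^2 .
\]
\end{lemma}

\begin{proof}
For $|\theta|\le1$ we have
\[
1-H_2\Big(\frac{1+\theta}2\Big)=\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)\ln2}\le\theta^2,
\]
because the coefficients are positive and sum to $1$. By the chain rule, and since conditioning does not increase entropy,
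\[
m-H(\pi)\le\sum_{k=1}^m\big[1-H(\text{bit }k\mid\text{all other bits})\big].
\]
The right side is a sum over the edges $\{a,a'\}$ of the cube $\{0,1\}^m$. With $f=\sqrt{\pi(a)}$ and $g=\sqrt{\pi(a')}$, an edge of nonzero probability contributes
\[
(f^2+g^2)\Big[1-H_2\Big(\frac{f^2}{f^2+g^2}\Big)\Big]
\le\frac{(f^2-g^2)^2}{f^2+g^2}
\le2(f-g)^2\le4(f-\lambda)^2+4(g-\lambda)^2 .
\]
Each $a$ lies on $m$ edges.
\end{proof}

\begin{proposition}\label{prop:main}
For every attack and every safe set $G$, we have $\Delta\le4m\,\eta(G)$.
\end{proposition}

\begin{proof}
On families $\Phi=(\Phi_\omega)$ of probe vectors, consider the seminorms
\[
N_{y,e,a}(\Phi)=\Big(\kappa\sum_{\omega\in\Omega(y,a)}\bra{\Phi_\omega}\mathcal E^y_e\ket{\Phi_\omega}\Big)^{1/2}.
\]
By \eqref{eq:born}, $N_{y,e,a}(F)=\sqrt{P(y,e,a)}$. By Lemma~\ref{lem:low}, $N_{y,e,a}(L)=\sqrt{\operatorname{Tr}(\mathcal E^y_e\sigma_y)}$ is a number $\lambda_{y,e}$ that does not depend on $a$. The triangle inequality gives
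\[
\big|\sqrt{P(y,e,a)}-\lambda_{y,e}\big|\le N_{y,e,a}(R).
\]
When $P(y,e)>0$, apply Lemma~\ref{lem:entropy} with $\pi(a)=P(a\mid y,e)$ and $\lambda=\lambda_{y,e}/\sqrt{P(y,e)}$. This yields
\[
P(y,e)\,\big[m-H(\mathbf A\mid y,e)\big]\le4m\sum_aN_{y,e,a}(R)^2 .
\]
Sum over $e$, using $\sum_e\mathcal E^y_e=1$, and then over the $y$ that pass the test. Each passing run lies in exactly one $\Omega(y,a)$, so Lemma~\ref{lem:high} gives
\[
\Delta\le4m\,\kappa\sum_{\omega:\,\pass}\|R_\omega\|^2=4m\,\eta(G).\qedhere
\]
\end{proof}

\section{Completing the Proof}\label{sec:complete}

\subsection{The disturbance is exponentially small}

For $\epsilon>0$ let $B=\{x\in\{0,1\}^n:|x|<n(p_a+\epsilon)\}$. The next estimate is a case of Hoeffding's inequality~\cite{Hoeffding}. We include the familiar pairing argument.

\begin{lemma}\label{lem:sample}
$\eta(B)\le\exp(-n\epsilon^2/2)$.
\end{lemma}

\begin{proof}
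The event in question implies that $D=|c_I|-|c_T|\ge n\epsilon$. As $s$ is independent of $c$, we may fix $c$. Generate $s$ by splitting the $2n$ positions into pairs uniformly at random, and tossing a fair coin to choose the test position in each pair. Given the pairs, $D$ is a sum of $n$ independent terms, each either identically $0$ or uniform on $\{-1,1\}$. So the mean of $\exp(\epsilon D)$ is at most $(\cosh\epsilon)^n\le\exp(n\epsilon^2/2)$. Markov's inequality gives $P[D\ge n\epsilon]\le\exp(n\epsilon^2/2-n\epsilon^2)$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $p_a+\epsilon\le\hat v/2n$. For every attack on the protocol of Section~\ref{sec:setup},
\begin{equation}\label{eq:mean}
\langle\mathbf I'_{Eve}\rangle\le\Delta\le\min\big\{m,\ 4m\exp(-n\epsilon^2/2)\big\}\le2m\exp(-n\epsilon^2/4).
\end{equation}
Consequently, whenever $A_\info,A_\luck>0$, $A_\info A_\luck=2m$ and $\beta_\info+\beta_\luck=\epsilon^2/4$,
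\begin{equation}\label{eq:tail}
P\big[\pass\text{ and }\mathbf I_{Eve}\ge A_\info\exp(-\beta_\info n)\big]\le A_\luck\exp(-\beta_\luck n).
\end{equation}
\end{theorem}

\begin{proof}
For $g,g'\in B$ we have $|g\oplus g'|<2n(p_a+\epsilon)\le\hat v$, so $B$ is safe. Proposition~\ref{prop:main}, Lemma~\ref{lem:sample} and \eqref{eq:compare} give the first two inequalities of \eqref{eq:mean}. The third holds because the smaller of two positive numbers is at most their geometric mean. Markov's inequality for $\mathbf I'_{Eve}$ gives \eqref{eq:tail}.
\end{proof}

Statement \eqref{eq:tail} is the main theorem of~\cite[Sect.~5.3]{BBBMR}, where $\epsilon$ is called $\epsilon_{\sec}$. The accompanying reliability statement is immediate from Lemma~\ref{lem:sample}.

\begin{corollary}\label{cor:rel}
Let $\epsilon_{\rm rel}>0$. If Bob's decoder corrects every error of weight at most $n(p_a+\epsilon_{\rm rel})$, then the probability that the test passes and the keys differ is at most $\exp(-n\epsilon_{\rm rel}^2/2)$.
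\end{corollary}

\subsection{Codes and error thresholds}

Put $\delta=p_a+\epsilon$. We use the standard fact that, for $0\le\gamma\le1/2$, at most $2^{nH_2(\gamma)}$ strings of length $n$ have weight at most $\gamma n$. If the $v_q$ are independent and uniform, then for each fixed $u$,
\begin{equation}\label{eq:random}
P[u\in K]\le2^{r+m-n},\qquad P[u\text{ has syndrome }0]=2^{-r}\ \text{ if }u\ne0 .
\end{equation}
The first bound holds because $\bigoplus_q\alpha_qv_q$ is uniform for each $\alpha\ne0$.

Suppose that $\delta\le1/4$ and $2^{nH_2(2\delta)}(2^{r+m-n}+2^{-r})<1$. By the union bound, some fixed choice of strings makes both $\hat v$ and the minimum distance of the error-correcting code exceed $2n\delta$. Theorem~\ref{thm:main} and Corollary~\ref{cor:rel} then apply with $\epsilon_{\rm rel}=\epsilon$. For large $n$ this allows any rate $m/n$ below $1-2H_2(2\delta)$, which gives the 5.50\% threshold of~\cite{BBBMR}.

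With random codes and probabilistic decoding, the threshold in~\cite{BBBMR} is 7.56\%. For codes drawn after the transmission, Proposition~\ref{prop:main} gives the 11\% of~\cite{SP,BLM} by the usual random-coding step.

\begin{corollary}\label{cor:random}
Let $\epsilon>0$ and $\delta=p_a+\epsilon\le1/2$. Let the $v_q$ be drawn independently and uniformly, and announced, after Bob has received the qubits. Then for every attack, on average over the $v_q$,
\begin{align*}
\Delta&\le4m\big(\exp(-n\epsilon^2/2)+2^{nH_2(\delta)+r+m-n}\big),\\
P[\pass\text{ and the keys differ}]&\le\exp(-n\epsilon^2/2)+2^{nH_2(\delta)-r}.
\end{align*}
\end{corollary}

\begin{proof}
Eve's POVMs may depend on the $v_q$, but $U$ does not, so $(s,c)$ is independent of them. For each choice of the strings, the set
\[
G=\{g\in B:\ g\oplus g'\notin K\text{ for all }g'\in B\}
\]
is safe. By \eqref{eq:random}, a fixed $g\in B$ lies outside $G$ with probability at most $|B|\,2^{r+m-n}$. So the mean of $\eta(G)$ is at most $\eta(B)+|B|\,2^{r+m-n}$. Proposition~\ref{prop:main} and Lemma~\ref{lem:sample} give the first bound.

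If $c_I\in B$ and Bob decodes to $x\ne i_I$, then $g=x\oplus j_I$ lies in $B\setminus\{c_I\}$ and $g\oplus c_I$ has syndrome $0$. By \eqref{eq:random}, such a $g$ exists with probability at most $|B|\,2^{-r}$. Adding $\eta(B)$ gives the second bound.
\end{proof}

At any fixed rate below $1-2H_2(\delta)$, a suitable $r$ makes both bounds exponentially small. This limit is positive for $\delta\le11\%$.

\section{Summary}

For ideal BB84 and any safe set $G$, the entropy missing from the key is at most $4m$ times the probability that the test passes while the errors on the information bits fall outside $G$. Both quantities refer to the protocol that is actually run. A Hamming ball gives the theorem of~\cite{BBBMR} for fixed codes, and a subset of the ball gives the 11\% threshold for codes drawn after the transmission.

\appendix

\section{BB84 without a Quantum Memory}

We restate the reduction of~\cite[App.~A]{BBBMR} as a conditioning argument. In the original protocol Alice sends a longer string $\ket{i''}_{b''}$, and Bob measures at once in independent uniform bases $b''\oplus d$. They announce the bases and keep the first $2n$ positions where $d$ is zero, aborting if there are too few.

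The string $d$ is independent of $(b'',i'')$. Condition on $d$ and on Alice's bases and bits in the discarded positions. The kept positions are now fixed, their bases and bits are still uniform, and Bob measures them in Alice's bases. The discarded qubits start in a fixed pure state and can be counted as part of the probe. Bob's unreported measurement of them does not affect the distribution of the other outcomes.

Each conditioned experiment that survives sifting is therefore an attack on the used-bits protocol, and our bounds on $\Delta$ apply to it. Average over the conditioning. Withholding its unpublished part from Eve cannot decrease the conditional entropy of the key, so the same bounds hold for the original protocol.

\section{The Trace-Distance Criterion}

Composable secrecy~\cite{BHLMO,RK} concerns Eve's probe before she measures it. Her unnormalized state for public data $y$ and key $a$, and its ideal counterpart, are
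\[
\rho_{y,a}=\kappa\sum_{\omega\in\Omega(y,a)}\ket{F_\omega}\bra{F_\omega},
\qquad \bar\rho_y=2^{-m}\sum_a\rho_{y,a}.
\]

\begin{proposition}
For every attack and every safe set $G$,
\[
\frac12\sum_{y:\,\pass}\sum_a\|\rho_{y,a}-\bar\rho_y\|_1\le2\sqrt{\eta(G)} .
\]
Under the hypotheses of Theorem~\ref{thm:main}, the left side is at most $2\exp(-n\epsilon^2/4)$.
\end{proposition}

\begin{proof}
The operator $\ket{F_\omega}\bra{F_\omega}-\ket{L_\omega}\bra{L_\omega}=\ket{R_\omega}\bra{F_\omega}+\ket{L_\omega}\bra{R_\omega}$ has trace norm at most $\|R_\omega\|(\|F_\omega\|+\|L_\omega\|)$. Parseval's identity gives $\kappa\sum_\omega\|L_\omega\|^2\le\kappa\sum_\omega\|F_\omega\|^2=1$. By Lemmas~\ref{lem:high} and~\ref{lem:low} and the Cauchy--Schwarz inequality,
\[
\sum_{y:\,\pass}\sum_a\|\rho_{y,a}-\sigma_y\|_1\le2\sqrt{\eta(G)} .
\]
Since $\|\bar\rho_y-\sigma_y\|_1\le2^{-m}\sum_a\|\rho_{y,a}-\sigma_y\|_1$, replacing $\sigma_y$ by $\bar\rho_y$ at most doubles this sum. For the last assertion take $G=B$ and use Lemma~\ref{lem:sample}.
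\end{proof}

\end{document}
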